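\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FB}{\mathrm{GFT}_{\mathrm{FB}}}
\newcommand{\RO}{\mathrm{GFT}_{\mathrm{RO}}}
\newcommand{\SO}{\mathrm{GFT}_{\mathrm{SO}}}
\newcommand{\BO}{\mathrm{GFT}_{\mathrm{BO}}}

\title{\bfseries Lower Bounds for Offering Mechanisms in Bilateral Trade with Restricted Prices or Regular Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bilateral trade with independent values, the optimal Bayesian mechanism obtains at least half of the first-best gains from trade (GFT). The Random Offerer (RO) mechanism can obtain less: \citet{CGLM26} found an instance with $\FB/\RO\ge 2.0749$, and later work raised this lower bound to $2.2886$. We ask whether the factor $2$ can be restored by choosing which prices may be offered, or by assuming regular distributions.

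Neither step suffices by itself. We give an explicit instance on which the first best is more than $\mathbf{2.08}$ times the GFT of \emph{every} take-it-or-leave-it mechanism, whichever trader offers and whatever set of prices is allowed. The bound covers all deterministic, ex post individually rational, strongly budget balanced Bayesian mechanisms in which one trader has a dominant strategy, and all lotteries over them that are drawn in advance. For RO itself, we prove lower bounds of $\mathbf{2.32}$ when the buyer is regular, $\mathbf{2.23}$ when the buyer has a monotone hazard rate, and $\mathbf{2.23}$ when both traders are regular.
\end{abstract}

\section{Introduction}

A seller with private cost $s$ meets a buyer with an independent private value $b$. A sale creates gains from trade $b-s$, so the first-best (FB) rule trades whenever $b\ge s$. By the theorem of \citet{MS83}, this rule is in general incompatible with Bayesian incentive compatibility (BIC), individual rationality (IR) and budget balance. \citet{LQRW26} showed that these constraints cost a factor of exactly $2$ in the worst case.

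One would like to reach this factor with a simple mechanism. The usual candidate is the Random Offerer (RO) mechanism, in which a fair coin selects a trader to make a take-it-or-leave-it offer. Its approximation ratio on an instance is
\[
\rho=\frac{\FB}{\RO}.
\]
\citet{CGLM26} found an instance with $\rho\ge2.0749$. \citet{Jo26} improved this to $2.1727$, and \citet{SC26} to $2.2886$.

These examples leave a designer two natural responses. She can restrict the offers, for example by a reserve price, a cap or a list of permitted prices. Or she can assume that the distributions are well behaved. We strengthen the lower bound of \citet{CGLM26} in both directions.

Our first result (Theorem~\ref{thm:onesided}) concerns restricted offers. We construct one pair of distributions on which, in suitable units, $\FB>26.69$, while every take-it-or-leave-it mechanism has GFT at most
\[
4+24/e<12.83 .
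\]
The designer may choose the offerer and the permitted prices with full knowledge of the distributions, and may randomize this choice in advance. The ratio exceeds $\mathbf{2.08}$, so the bound $2.0749$ extends from RO to this entire class. The class consists of the lotteries over deterministic, ex post IR, strongly budget balanced BIC mechanisms in which one trader has a dominant strategy. To our knowledge, the best previous lower bound for it was $2$, the bound that holds for all mechanisms. Its worst-case guarantee is therefore strictly worse than that of the optimal mechanism.

Our second result (Theorem~\ref{thm:regular}) concerns RO under regularity and monotone hazard rate (MHR) assumptions. We obtain $\rho>\mathbf{2.32}$ with a regular buyer, which exceeds the bound of \citet{SC26} for unrestricted distributions. We obtain $\rho>\mathbf{2.23}$ with an MHR buyer, and also with two regular traders. In the latter case the bound holds even against the better of seller-offering and buyer-offering; on the instance of \citet{CGLM26}, that ratio is $1.4387$. Finally, $\rho>2.1$ is possible with one regular trader and one MHR trader. We do not claim that any of these constants is tight.

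\section{Related Work}

\paragraph{Efficiency in Bilateral Trade.}
\citet{LQRW26} proved that some BIC, interim IR, ex ante weakly budget balanced mechanism obtains half of the first-best GFT, and that one half is best possible. \citet{BM16} studied seller-offering with an MHR buyer, and \citet{Fei22} showed that its exact ratio in that case is $e-1$.

\paragraph{Performance of the Random Offerer Mechanism.}
RO is due to \citet{BCWZ17}. Its worst-case ratio has been bounded from both sides.
\begin{itemize}
\item The upper bound went from $8.23$ \citep{DMSW22} to $3.15$ \citep{Fei22}, $\pi$ \citep{Jo26} and $e$ \citep{BWZ26}.
\item \citet{CGMZ21} and \citet{BDK21} showed that the ratio exceeds $2$. \citet{CGLM26} reached $2.0749$ by computer search, with an equal-revenue buyer and a seller built from power laws.
\item \citet{Jo26} reached $2.1727$ with two regular traders. The seller has a tilted power-law tail followed by a segment of constant virtual cost. Section~\ref{sec:tail} uses this shape without the tilt.
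\item \citet{SC26} reached $2.2886$ by nesting hyperbolic layers at separated scales. Section~\ref{sec:nest} is a version of their construction that accepts other base instances and layers, and that preserves regularity and MHR on one side.
\end{itemize}

\paragraph{Mechanisms with Restricted Offers.}
\citet{DS26} characterized the deterministic mechanisms in which one trader has a dominant strategy as offering mechanisms with a restricted set of prices. They showed that buyer-offering with a reserve has a better welfare guarantee than fixed prices. We give a lower bound for their class under the GFT objective. The middle part of our instance has a constant Lagrangian virtual cost. The resulting beta integral also appears in the fixed-multiplier bound of \citet{Jo26}, which builds on \citet{LQRW26}.

\section{Problem Formulation}

\subsection{Bilateral Trade Setting}

Types are independent and lie in $[0,1]$. An \emph{instance} is a pair $(F,G)$, where $F(t)$ is the mass of sellers with $s\le t$ and $G(t)$ is the mass of buyers with $b\ge t$. We allow any finite positive total masses, since normalizing them changes neither incentives nor ratios. The \emph{reflection} $t\mapsto1-t$ exchanges the roles of the two traders.

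The seller is \emph{regular} if $1/F$ is convex where $F>0$, and \emph{MHR} if $\ln F$ is concave there. The definitions for the buyer use $G$. For smooth distributions these are the usual conditions of monotone virtual values and monotone hazard rates. They allow an atom at the lowest cost or the highest value, as in the truncated equal-revenue distribution. MHR implies regularity.

\subsection{Efficiency Benchmarks}

\subsubsection{First-Best Efficiency (FB)}
The first-best GFT is
\[
\FB=\mathbb E[(b-s)^+]=\int_0^1F(t)G(t)\,dt .
\]
A seller of cost $s$ who trades with all buyers of value at least $\theta\ge s$ generates gains
\begin{equation}\label{eq:gain}
(\theta-s)G(\theta)+\int_\theta^1G(t)\,dt .
\end{equation}

\subsubsection{The Random Offerer Mechanism (RO)}
In \textbf{Seller-Offering (SO)}, the seller names a price maximizing $(p-s)G(p)$. In \textbf{Buyer-Offering (BO)}, the buyer names a price maximizing $(b-p)F(p)$. The other trader accepts whenever this gives nonnegative utility. We write $\SO$ and $\BO$ for the resulting gains from trade, and $\RO=\frac12(\SO+\BO)$.

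\subsubsection{One-Sided Mechanisms}
A \emph{buyer offer rule} assigns a price $p(b)$ to each buyer type so that, for all types $b,b'$,
\begin{equation}\label{eq:ic}
(b-p(b))F(p(b))\ \ge\ \max\{0,\ (b-p(b'))F(p(b'))\}.
\end{equation}
Trade occurs if $s\le p(b)$. Abstaining counts as offering a price that is accepted with probability zero. For any set of permitted prices, every optimal strategy of the buyer is such a rule. Seller offer rules are defined by reflection. A \emph{one-sided mechanism} is a buyer or seller offer rule. Examples are SO, BO, fixed prices, and offers with a reserve or a cap.

This definition covers every deterministic, ex post IR, strongly budget balanced mechanism that is dominant-strategy truthful for one trader and BIC for the other \citep[Proposition~2.6]{DS26}. Indeed, suppose the seller has the dominant strategy. IR and budget balance force zero transfers when there is no trade. For fixed $b$, the seller's truthfulness forces a single trading price $p(b)$, with trade if $s<p(b)$ and none if $s>p(b)$. For atomless $F$, the buyer's constraints then give \eqref{eq:ic}.

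\subsection{Approximation Ratio and Objective}

The ratio of a mechanism on an instance is $\FB$ divided by the mechanism's GFT. For RO it is denoted by $\rho$. We seek one instance on which all one-sided mechanisms have a large ratio, and regular or MHR instances on which $\rho$ is large.

\section{Methodology: Building Hard Instances}

This section gives three tools for the regular and MHR instances. The first also motivates the instance for one-sided mechanisms.

\subsection{Power-Law Tails}\label{sec:tail}

For $n\ge1$ and $0<h\le1/(n+1)$, let
\[
\Phi_{n,h}(t)=\frac{(t/h)^{1/n}}{1-h}\quad(0\le t\le h),\qquad
\Phi_{n,h}(t)=\frac1{1-t}\quad(h\le t\le1),
\]
where $\Phi_{n,h}(1)=\infty$. Since $(1-t)t^{1/n}$ increases on $[0,h]$, we have $\Phi_{n,h}(t)\le1/(1-t)$ throughout. The virtual cost $s+\Phi_{n,h}(s)/\Phi_{n,h}'(s)$ is $(n+1)s$ below $h$ and $1$ above $h$. Hence every truncation $\min\{\Phi_{n,h},N\}$ is regular.

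\begin{lemma}\label{lem:tail}
Let $F=\min\{\Phi_{n,h},N\}$ with $N\ge1/(1-h)$, and let $G(t)\le1/t$. Then $\min\{b/(n+1),h\}$ is an optimal offer for buyer $b$. Under these offers,
\[
\BO\le\frac1{1-h}\left(n+\frac n{n+1}+\int_{(n+1)h}^1G(t)\,dt\right).
\]
\end{lemma}

\begin{proof}
On $(0,h)$, the derivative of $(b-p)F(p)$ has the sign of $b-(n+1)p$. On $[h,b]$ this utility is nonincreasing, because $(1-p)F(p)$ and $(b-p)/(1-p)$ both are. This proves optimality.

The sellers who trade have costs $s=hv^n$ with $v\in(0,1]$, and mass $dv/(1-h)$. Apply \eqref{eq:gain} with $\theta=(n+1)s$. Its first term is at most $n/(n+1)$. The integral of $G$ from $\theta$ to $(n+1)h$ is at most $n\ln(1/v)$. Integrating over $v$ gives the bound.
\end{proof}

\subsection{Nesting}\label{sec:nest}

Call $(F,G)$ \emph{rooted} if $F$ is regular, $F(0)>0$, $F(t)\le F(0)(1+Kt)$ for some $K$, and $G$ is constant on $[0,\delta]$ for some $\delta>0$. A \emph{layer} is a rooted instance $(f,\gamma)$ with
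\[
f(0)=1,\qquad M:=f(1)>1,\qquad (1-t)f(t)\le1,\qquad t\gamma(t)\le1 .
\]
Following \citet{SC26}, we repeatedly replace the seller's atom at $0$ by a small copy of a layer.

\begin{lemma}\label{lem:nest}
Let $(F,G)$ be rooted, with a choice of optimal offers giving $\SO$ and $\BO$. Let $R=\max_t tG(t)$, let $(f,\gamma)$ be a layer, and put $w=F(0)R/(M-1)$. For every $\xi>0$ there is a rooted instance, with a choice of optimal offers, whose gains satisfy
\[
\FB'\ge\FB+w\int_0^1f\gamma-\xi,\qquad
\SO'\le\SO+\xi,\qquad
\BO'\le\BO+w\int_0^1\gamma+\xi .
\]
If $F$ and $f$ are MHR, so is the new seller.
\end{lemma}

\begin{proof}
Set $f=M$ and $\gamma=0$ on $(1,\infty)$. For small $\varepsilon<\delta$, define
\[
F_\varepsilon(t)=\frac{F(t)f(t/\varepsilon)}M,\qquad
G_\varepsilon(t)=G(t)+\frac{R-2\varepsilon G(0)}{\varepsilon}\,
\gamma\!\left(\frac{t}{(1-K\varepsilon)\varepsilon}\right).
\]
A product of positive, convex, nonincreasing functions is convex, so $F_\varepsilon$ is regular. Products also preserve log-concavity. The new instance is rooted and agrees with the old one above $\varepsilon$. For $t\le\varepsilon$ we have $tG_\varepsilon(t)\le R-\varepsilon G(0)$. Thus $R$ is unchanged, while $F_\varepsilon(0)=F(0)/M$. As $\varepsilon\to0$, the first best increases by $(F(0)R/M)\int f\gamma+o(1)$.

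\emph{Sellers.} Every old optimal offer is at least $\delta$. A price at most $\varepsilon$ gives negative profit if $s>\varepsilon$. If $s\le\varepsilon$, it gives at most $R-\varepsilon G(0)$, while the old offer gives at least $R-sG(0)$. So the old offers remain optimal, and each type $s$ generates the same gains $\sigma(s)$ as before. The probability of sale at an optimal offer is nonincreasing in $s$, so $\sigma(s)\le\sigma(0)$. The sellers in $[0,\varepsilon]$ now contribute at most $F(\varepsilon)\sigma(0)$, and they previously contributed at least $F(0)\sigma(0)$. Hence $\SO$ increases by at most $O(\varepsilon)$.

\emph{Old buyers.} These have $b\ge\delta$. Since $F_\varepsilon\le F$, an old offer of at least $\varepsilon$ remains optimal. Suppose the old offer is below $\varepsilon$. By regularity, $(b-p)F(p)$ is quasi-concave on $[0,b]$, so it is nonincreasing on $[\varepsilon,b]$. Some price at most $\varepsilon$ is therefore optimal in the new instance. In either case, only trades with sellers in $[0,\varepsilon]$ change. Their gains were at least $bF(0)$ and are now at most $bF(\varepsilon)$.

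\emph{New buyers.} These have $b=\varepsilon y$ with $y\le1-K\varepsilon$. For $0\le t<y$, the offer $\varepsilon t$ gives utility at most
\[
\frac{\varepsilon F(0)}M\cdot\frac{(y-t)(1+K\varepsilon t)}{1-t}
\le\frac{\varepsilon F(0)}M\cdot\frac{y-t+(1-y)t}{1-t}=bF_\varepsilon(0).
\]
So the offer $0$ is optimal. These buyers add $(F(0)R/M)\int\gamma+o(1)$ to $\BO$.

Repeat this step finitely many times, with sufficiently small $\varepsilon$ each time. The $j$th step has weight $F(0)R/M^j$, and the sum of these weights tends to $w$.
\end{proof}

\subsection{Removing Ties}

The preceding lemmas choose among optimal offers. As in \citet{BDK21}, a perturbation makes this choice irrelevant. We need one that preserves regularity and MHR.

\begin{lemma}\label{lem:ties}
Fix an instance $(F,G)$ and a choice of optimal offers. For $\varepsilon>0$, let $\tilde F=F/(1+\varepsilon F)$ and $\tilde G=G/(1+\varepsilon G)$. This preserves regularity and MHR for each trader. Under every choice of optimal offers in $(\tilde F,\tilde G)$, the values $\SO$ and $\BO$ are at most their original values. As $\varepsilon\to0$, $\FB$ tends to its original value.
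\end{lemma}

\begin{proof}
We have $1/\tilde F=1/F+\varepsilon$, and adding a positive constant preserves convexity and log-convexity. The limit of $\FB$ follows by monotone convergence. The map $z\mapsto z/(1+\varepsilon z)$ is increasing and $1$-Lipschitz, so each new type measure is at most the old one.

Let $p$ be the original offer of buyer $b$. If her utility is zero, then $F=0$ below $b$, and she generates no gains in either instance. Otherwise, every $p'$ with $F(p')>F(p)$ satisfies
\[
(b-p')\tilde F(p')\le\frac{(b-p)F(p)}{1+\varepsilon F(p')}<(b-p)\tilde F(p).
\]
Up to a null set, she therefore trades only with sellers with whom she traded before. All these trades have nonnegative gains, so $\BO$ does not increase. Reflection gives the claim for $\SO$.
\end{proof}

\section{Results}

\subsection{Main Results}

\begin{theorem}\label{thm:onesided}
There are independent atomless distributions on $[0,1]$ on which every one-sided mechanism $\mathcal M$ satisfies
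\[
\FB>2.08\cdot\mathrm{GFT}_{\mathcal M}.
\]
The same holds for every lottery over one-sided mechanisms that is drawn independently of the types and announced before the traders act.
\end{theorem}

\begin{theorem}\label{thm:regular}
For each of the following statements there are independent distributions on $[0,1]$ for which it holds, however the offerer breaks ties.
\begin{enumerate}
\item[(a)] The buyer is regular and $\rho>2.32$.
\item[(b)] The buyer is MHR and $\rho>2.23$.
\item[(c)] Both traders are regular and $\FB>2.23\max\{\SO,\BO\}$.
\item[(d)] The buyer is regular, the seller is MHR, and $\rho>2.1$.
\end{enumerate}
The same is true with the roles of the traders exchanged.
\end{theorem}

If both traders are MHR, the result of \citet{Fei22} and its reflection give $\rho\le e-1$. So among the nine ways to declare each trader arbitrary, regular or MHR, this is the only one in which RO is a $2$-approximation.

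\subsection{The Distributions for Theorem~\ref{thm:onesided}}

Set
\[
c=e^{-1},\qquad \tau=e^{-4},\qquad \omega=e^{-7},\qquad m=\omega/25,\qquad
\kappa=(1-m)^{3/4},\qquad A=24c .
\]
Let $g(t)=\max\{t^{-3/4},c/t\}$. Thus $g(t)=c/t$ for $t\le\tau$, and $g(t)=t^{-3/4}$ for $t\ge\tau$. Define
\[
F_\infty(t)=\begin{cases}(t/m)^{1/24},&0\le t\le m,\\ \kappa\,g(1-t),&m\le t\le1,\end{cases}
\qquad F=\min\{F_\infty,N\},\qquad G(t)=F(1-t),
\]
where $N\ge c/m$ is a large constant. The instance is atomless and equals its own reflection. The buyer's support is $[b_0,1]$, with $b_0=\kappa c/N<m$.

Most of the first-best gains lie near the two ends of $[0,1]$. Buyer offers lose part of the gains near $0$, and we show that restricting prices does not recover this loss. A buyer near $1$ will offer a high price only if enough low prices are forbidden. The middle of the distribution makes this cost at least as much as it brings. We will prove:
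\begin{itemize}
\item \textbf{First-Best GFT:} greater than $26.69$ for large $N$.
\item \textbf{GFT of any one-sided mechanism:} at most $4+A<12.83$.
\end{itemize}

We record three facts. First, $G(t)\le F_\infty(1-t)\le g(t)$. Hence the gains in \eqref{eq:gain} are at most
\begin{equation}\label{eq:theta}
\Theta(\theta)-s\,g(\theta),\quad\text{where}\quad
\Theta(\theta):=\theta g(\theta)+\int_\theta^1g=
\begin{cases}4+c\ln(\omega/\theta),&\theta\le\tau,\\ 4-3\theta^{1/4},&\theta\ge\tau.\end{cases}
\end{equation}
Second, the virtual cost $\psi(s)=s+F(s)/F'(s)$ satisfies $d(sF)=\psi\,dF$, and
\begin{equation}\label{eq:psi}
\psi(s)=25s\quad(0<s<m),\qquad \psi(s)=\frac{4-s}3\ge1\quad(m<s<1-\tau).
\end{equation}
Third, the seller with $F(s)=v<1$ has cost $mv^{24}$ and virtual cost $\omega v^{24}$. Accordingly, for $u\in[0,1]$ we put
\[
H(u)=\int_0^u\Theta(\omega v^{24})\,dv=4u+Au\Bigl(1+\ln\frac1u\Bigr).
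\]
The function $H$ is concave, with $H(0)=0$ and $H(1)=4+A$.

\subsection{Proof of Theorem~\ref{thm:onesided}}

By symmetry it suffices to treat a buyer offer rule $p(\cdot)$. We ignore the null type $b=1$ and represent abstention by the price $0$. Since $F>0$ on $(0,1]$, condition \eqref{eq:ic} gives $p(b)\le b$.

The function $(1-t)F(t)$ is nonincreasing on $[m,1]$. So for $b<1$, the utility
\[
(b-t)F(t)=\frac{b-t}{1-t}\,(1-t)F(t)
\]
is strictly decreasing in $t\in[m,b]$. Consequently \emph{at most one price above $m$ is ever offered}. Call it $\bar p$ if it exists.

Let $q$ be the supremum of the offered prices in $[0,m]$, with $q=0$ if there are none, and let $u=F(q)$. By \eqref{eq:ic} and continuity, a buyer who offers $\bar p$ has $(b-\bar p)F(\bar p)\ge(b-q)u$. Equivalently,
\begin{equation}\label{eq:threshold}
b\ \ge\ \theta:=\frac{\bar pF(\bar p)-qu}{F(\bar p)-u},\qquad\text{and so}\qquad \bar p\le\theta<1 .
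\end{equation}
We bound separately the gains generated by sellers in $[0,q]$ and by sellers in $(q,\bar p]$. No other sellers trade.

\begin{lemma}\label{lem:low}
The sellers in $[0,q]$ generate gains at most $H(u)$.
\end{lemma}

\begin{proof}
Assume $u>0$, and let $\beta=25q=\omega u^{24}$. Put $a(b)=\min\{u,F(p(b))\}$ for $b\ge b_0$, and $a(b)=0$ for $b<b_0$. We compare $a$ with
\[
a^*(b)=\min\{u,(b/\omega)^{1/24}\}.
\]
By \eqref{eq:ic}, the buyer's utility $U$ is nonnegative and convex, with subgradient $F(p(b))$. For $b\le\omega$, her unrestricted optimal offer is $b/25$. Hence for $b_0\le b\le\beta$,
\[
\int_0^ba\le U(b)\le\frac{24}{25}\,b\,(b/\omega)^{1/24}=\int_0^ba^* .
\]
So $\Delta(b):=\int_0^b(a-a^*)$ is nonpositive on $[0,\beta]$. It is $O(b^{25/24})$ near $0$, and integration by parts gives
\begin{equation}\label{eq:parts}
\int_0^\beta\frac{a(b)-a^*(b)}b\,db=\frac{\Delta(\beta)}\beta+\int_0^\beta\frac{\Delta(b)}{b^2}\,db\le0 .
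\end{equation}

Let $\mu$ be the measure on $(0,1]$ with $\mu([t,1])=F_\infty(1-t)$. It agrees with the buyer's measure on $[b_0,1]$ and has density $\kappa c/b^2$ on $(0,\tau)$. The gains to be bounded equal $\int V(b,a(b))\,d\mu$, where $V(b,z)=\int_0^z(b-mv^{24})\,dv$. Since $V$ is concave in $z$,
\[
V(b,a(b))\le V(b,a^*(b))+\bigl(b-m\,a^*(b)^{24}\bigr)\bigl(a(b)-a^*(b)\bigr).
\]
For $b>\beta$, the last term equals $(b-q)(a(b)-u)\le0$. For $b\le\beta$, it equals $\frac{24}{25}b\,(a(b)-a^*(b))$, whose $\mu$-integral is nonpositive by \eqref{eq:parts}. The gains are therefore at most $\int V(b,a^*(b))\,d\mu$.

Under $a^*$, the seller with $F(s)=v\le u$ trades exactly with the buyers $b\ge\omega v^{24}$. The bound \eqref{eq:theta} also holds for $\mu$, so this integral is at most $H(u)$.
\end{proof}

\begin{lemma}\label{lem:middle}
If $m<\bar p\le1-\tau$, the sellers in $(q,\bar p]$ generate gains at most $H(1)-H(u)$.
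\end{lemma}

\begin{proof}
These sellers trade only with buyers $b\ge\theta$. By \eqref{eq:threshold}, $\int_q^{\bar p}(\psi-\theta)\,dF=0$. So by \eqref{eq:theta}, for any $\lambda$ their gains are at most $\int_q^{\bar p}L\,dF$, where
\[
L(s)=\Theta(\theta)-s\,g(\theta)-\lambda(\psi(s)-\theta).
\]
We have $\int_q^m\Theta(\psi)\,dF=H(1)-H(u)$. It therefore suffices to choose $\lambda$ so that $L(s)\le\Theta(\psi(s))$ for $s<m$, and $L(s)\le0$ for $m<s<1-\tau$.

If $\theta\ge\tau$, take $\lambda=3g(\theta)$. Then $L(s)=4-g(\theta)(s+3\psi(s))$. For $s<m$ we have $\psi(s)\le\omega$, so $L(s)\le4\le\Theta(\psi(s))$. For $s>m$, \eqref{eq:psi} gives $L(s)=4-4g(\theta)\le0$.

If $\theta<\tau$, take $\lambda=c/\theta=-\Theta'(\theta)$. For $s<m$, convexity of $\Theta$ on $(0,\tau]$ gives $L(s)\le\Theta(\psi(s))$. For $s>m$ we have $\psi(s)\ge1$, so
\[
L(s)\le4+c\Bigl(\ln\frac\omega\theta+1-\frac1\theta\Bigr).
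\]
The right side increases in $\theta\in(0,\tau]$, and at $\tau$ it equals $4-2c-e^3<0$.
\end{proof}

\begin{lemma}\label{lem:high}
If $\bar p>1-\tau$, the sellers in $(q,\bar p]$ generate gains at most $H(1)-H(u)$.
\end{lemma}

\begin{proof}
Write $x=1-\bar p$ and $y=1-\theta$, so that $0<y\le x<\tau$. Let $\eta=1-(1-m)u/c$. The definition of $\theta$ reads $(x-y)F(\bar p)=(1-q-y)u$. Since $F(\bar p)\le c/x$,
\[
c\,(1-y/x)\ge(1-m-y)u .
\]
This gives $u/c\le1/(1-m-\tau)<1.02$. It also rearranges to $y(1-xu/c)\le x\eta$. As $1-1.02\,\tau>e^{-0.02}$, we obtain
\begin{equation}\label{eq:y}
0<\eta\le1,\qquad y\le e^{0.02}x\eta .
\end{equation}

The buyers offering $\bar p$ have mass at most $G(\theta)=F(y)$. With the sellers in $(q,\bar p]$, each of them generates at most
\[
\int_q^{\bar p}(1-s)\,dF\le(1-u)+xF(\bar p)-(1-m)+\int_m^{\bar p}F\le\Theta(x)-u .
\]
The last step uses $F(t)\le g(1-t)$ and $m\le\int_{1-m}^1g$. By \eqref{eq:y} and $u\ge c(1-\eta)$,
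\[
\Theta(x)-u\le Z+c\ln(m/y),\qquad Z:=4+c\,(\ln25-0.98+\eta+\ln\eta).
\]

We claim that the gains are at most $Ae^{Z/A-1}$. If $y\le m$, put $v=F(y)=(y/m)^{1/24}$. The gains are at most $v(Z+A\ln(1/v))$, and the maximum of this over $v>0$ is $Ae^{Z/A-1}$. If $y>m$, the gains are at most $F(\tau)Z^+\le1.1\,Z^+$. Here $Z<5.2<0.6A$, and $\zeta e^{1-\zeta}<0.9$ for $\zeta\le0.6$, so the claim holds again. Substituting for $Z$,
\begin{equation}\label{eq:benefit}
Ae^{Z/A-1}=A\exp\Bigl(\frac e6+\frac{\ln25-0.98}{24}-1\Bigr)(\eta e^\eta)^{1/24}\le5.61\,(\eta e^\eta)^{1/24}.
\end{equation}

On the other side, $H$ is concave, $H'(c)=4+A$, and $u-c=mu-c\eta\le m-c\eta$. Hence
\begin{equation}\label{eq:cost}
H(1)-H(u)\ge H(1)-H(c)+(4+A)(c\eta-m)\ge4.86+4.71\,\eta .
\end{equation}
If $\eta\ge1/4$, then \eqref{eq:benefit} is at most $5.61e^{1/24}<6$, while \eqref{eq:cost} exceeds $6$. If $\eta\le1/4$, the inequality $z^{1/24}\le(23+z)/24$ at $z=e^3\eta$ shows that \eqref{eq:benefit} is at most
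\[
5.61\,e^{1/96-1/8}\,\frac{23+e^3\eta}{24}\le4.80+4.19\,\eta .
\]
This is again less than \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
By Lemmas~\ref{lem:low}--\ref{lem:high} and $H(u)\le H(1)$, every one-sided mechanism has GFT at most $H(1)=4+A<12.83$. The same bound holds for a lottery, by averaging.

As $N\to\infty$, $\FB$ increases to $2\int_0^{1/2}F_\infty(t)F_\infty(1-t)\,dt$. The integral over $[0,m]$ equals $\kappa A$. The integral over $[m,\tau]$ is at least $\kappa c\ln(\tau/m)=\kappa c(3+\ln25)$. Since $(1-t)^{-3/4}\le1+t$ on $[0,\tau]$, the integral over $[\tau,1/2]$ is
\[
\kappa^2\int_\tau^{1/2}\bigl(t(1-t)\bigr)^{-3/4}dt\ge\kappa^2\left(\frac{\Gamma(1/4)^2}{2\sqrt\pi}-4c-\frac45c^5\right).
\]
The limit is therefore at least
\begin{equation}\label{eq:fb}
\kappa^2\left(\frac{\Gamma(1/4)^2}{\sqrt\pi}+2A+2c(\ln25-1)-\frac85c^5\right)>26.694 .
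\end{equation}
For large $N$ we get $\FB>26.69>2.08\cdot12.83$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regular}}

By Lemma~\ref{lem:ties}, it is enough to prove each strict inequality for one choice of optimal offers. By reflection, in (a) and (b) we may place the assumption on the seller. Limits as $N\to\infty$ are by monotone convergence.

\paragraph{(a) One regular trader.}
We nest layers at the low end of an instance that has a power-law tail at the high end. Start from the rooted instance
\[
F(t)=\min\{N,1/(1-t)\},\qquad G(t)=\min\{4,\Phi_{5,1/18}(1-t)\},
\]
which has $F(0)=R=1$. The offer $0$ is optimal for every buyer, so $\BO=\int_0^1G$. Lemma~\ref{lem:tail}, applied to the reflection, bounds $\SO$. We obtain
\[
\FB\to\frac{90}{17}+\ln51+4\ln\frac43,\qquad
\BO=\frac5{102}+\ln\frac{34}9+1,\qquad
\SO\le\frac{18}{17}\Bigl(\frac{35}6+\ln3\Bigr).
\]
Apply Lemma~\ref{lem:nest} with $f=\min\{5/3,1/(1-t)\}$ and $\gamma=\min\{4,1/t\}$. Then $w=3/2$, and
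\[
\int_0^1f\gamma=4\ln\frac43+\ln2+\frac53\ln\frac52,\qquad \int_0^1\gamma=1+\ln4 .
\]
For large $N$ and small $\xi$, the resulting instance has a regular seller, $\FB>15.433$ and $\SO+\BO<13.298$. Hence $\rho>2.32$.

\paragraph{(b) One MHR trader.}
Start from the rooted instance $F(t)=e^t$, $G=\gamma=\min\{5,1/t\}$, which has $F(0)=R=1$. The offer $1$ is optimal for every seller. The offer $0$ is optimal for every buyer, because $(1-t)e^t\le1$. So $\SO=e-1$ and $\BO=\int_0^1\gamma=1+\ln5$. For $1/5\le z\le1$, put
\[
I(z)=\int_0^1\min\{e^t,e^z\}\gamma(t)\,dt
=5(e^{1/5}-1)+\ln(5z)+\sum_{j\ge1}\frac{z^j-5^{-j}}{j\cdot j!}+e^z\ln\frac1z .
\]
Then $\FB=I(1)$. Apply Lemma~\ref{lem:nest} with this $\gamma$ and the log-concave function $f=\min\{e^t,e^{1/e}\}$, so that $w=1/(e^{1/e}-1)$. We have
\[
I(1)+wI(1/e)>11.3695,\qquad e-1+(1+w)(1+\ln5)<10.1961 .
\]
For small $\xi$, the resulting instance has an MHR seller and $\rho>2.23$.

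\paragraph{(c) Two regular traders.}
We use a power-law tail at both ends. Let $F=\min\{N,\Phi_{7,1/33}\}$ and $G(t)=F(1-t)$. Both are regular, and
\[
\FB\to2\cdot7\cdot\frac{33}{32}+2\ln32>21.368 .
\]
For large $N$ we have $\int_{8/33}^1G=\ln4+7/256$. By Lemma~\ref{lem:tail} and symmetry,
\[
\SO=\BO\le\frac{33}{32}\Bigl(7+\frac78+\ln4+\frac7{256}\Bigr)<9.579 .
\]
Finally, $21.368>2.23\cdot9.579$.

\paragraph{(d) One regular and one MHR trader.}
Let $F(t)=\min\{1,(20t)^{1/19}\}$ and $G(t)=\min\{N,1/t\}$. The seller is MHR and the buyer is regular. The offer $1$ is optimal for every seller, so $\SO=\int_0^1F=399/400$. Lemma~\ref{lem:tail} with $n=19$ and $h=1/20$, after rescaling $F$, gives $\BO\le19+19/20$. Also $\FB\to19+\ln20>21.9957$. For large $N$,
\[
\rho>\frac{2\cdot21.9957}{20.9475}>2.1 .
\]
This completes the proof of Theorem~\ref{thm:regular}. \qed

\section{Conclusion}

No choice of offerer and permitted prices guarantees half of the first-best gains from trade, although the optimal Bayesian mechanism does. For RO, the ratio stays above $2$ when both traders are regular, and even when one of them is also MHR.

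The exact worst-case ratios for one-sided mechanisms, and for RO on regular distributions, remain open. The distributions in Theorem~\ref{thm:onesided} are irregular, so restricted prices and regularity \emph{together} might still give the factor $2$. That theorem also does not cover mechanisms that burn money or that randomize after the traders report.

\appendix
\section{Evaluation of Constants}

Every numerical step in the proofs evaluates an explicit expression. The values below are accurate to one unit in the last digit shown.

\begin{center}
\begin{tabular}{lll}
\toprule
Used in & Quantity & Value\\
\midrule
Theorem~\ref{thm:onesided} & $\tau$,\quad $m$,\quad $A$ & $0.018316$,\quad $0.0000365$,\quad $8.82911$\\
 & coefficient of $(\eta e^\eta)^{1/24}$ in \eqref{eq:benefit} & $5.6091$\\
 & $H(1)-H(c)$,\quad $(4+A)c$ & $4.86150$,\quad $4.71956$\\
 & $5.61\,e^{1/96-1/8}$ & $5.0026$\\
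 & $\Gamma(1/4)$,\quad $\Gamma(1/4)^2/\sqrt\pi$ & $3.625610$,\quad $7.41630$\\
 & left side of \eqref{eq:fb} & $26.6948$\\
\midrule
Theorem~\ref{thm:regular}(a) & limit of $\FB$ before nesting & $10.37667$\\
 & $\BO$ and bound on $\SO$ before nesting & $2.37816$,\quad $7.33971$\\
 & $\int f\gamma$,\quad $\int\gamma$ & $3.37103$,\quad $2.38629$\\
\midrule
Theorem~\ref{thm:regular}(b) & $I(1)$,\quad $I(1/e)$ & $3.82389$,\quad $3.35534$\\
 & $w$,\quad $1+\ln5$ & $2.24887$,\quad $2.60944$\\
\midrule
Theorem~\ref{thm:regular}(c) & limit of $\FB$,\quad bound on $\BO$ & $21.36897$,\quad $9.57891$\\
\midrule
Theorem~\ref{thm:regular}(d) & $19+\ln20$ & $21.99573$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
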